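# DIVERGENCE OF THE UNTRUNCATED STOCHASTIC APPROXIMATION EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the level sets of the likelihood are compact, the EM iterates stay in a compact set. For the stochastic approximation EM (SAEM) algorithm, Delyon, Lavielle and Moulines either assume this property or enforce it by truncation. We show that their other hypotheses do not imply it, even with compact level sets and exact simulation.

Given any positive sequence bounding from below the ratio of the step size to the number of simulations, we construct an analytic model with a two-dimensional sufficient statistic in which the log-likelihood of the iterates tends to $-\infty$. With a first step equal to one, this happens from every initial value, with a prescribed probability arbitrarily close to one. The result covers Monte Carlo EM. In dimension three, divergence under square-summable steps can occur when the log-likelihood is exactly $-|\theta|^2/2$.

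For a scalar statistic, a maximal inequality with universal constants excludes such examples. With steps $k^{-\alpha}$, $0<\alpha\le1$, and one simulation per iteration, compact level sets guarantee stability in all smooth models if and only if the dimension is one and $\alpha>1/2$.

**Keywords:** Incomplete data; EM algorithm; Monte Carlo EM; Stochastic approximation; Stability; Exponential family.

**AMS classification:** Primary 62L20; Secondary 62F10, 65C05.

## 1. Introduction

The EM algorithm of Dempster et al. (1977) never decreases the likelihood. If the level sets of the likelihood are compact, the iterates therefore cannot escape, and under smoothness conditions they approach the stationary points (Wu (1983)). Monotonicity is lost when the expectation is replaced by simulation, as in the Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) and the SAEM algorithm of Delyon, Lavielle and Moulines (1999), hereafter DLM. The convergence theorem of DLM accordingly contains a hypothesis on the trajectory itself, condition (A), which requires the averaged sufficient statistic to remain in a compact set. For models in which (A) cannot be checked, they restart the algorithm by the method of Chen et al. (1988).

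Later general convergence theorems keep one of these two devices. Kuhn and Lavielle (2004) assume compactness. Fort and Moulines (2003) assume compact level sets and analyze a version of MCEM with reinitializations. Andrieu et al. (2005), Allassonnière et al. (2010) and Kuhn et al. (2020) use truncation on random boundaries, which the last of these papers regards as a purely technical step. Andrieu et al. (2015) obtain stability without truncation for certain stochastic approximations, under additional drift conditions. To our knowledge, it has not been decided whether the level set condition that suffices for EM also suffices for SAEM or MCEM.

It is well known that a general Robbins–Monro procedure can be destabilized by a rapidly growing mean field or noise. That does not answer the question, because in SAEM these two ingredients cannot be chosen separately. The likelihood, the mean field and the law of the noise are all tied to one Laplace transform.

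In this contribution we show that this constraint forces stability in dimension one, and in no higher dimension. Section 2 fixes the setting. Section 3 constructs a two-dimensional model that defeats all step sizes and simulation sizes obeying a prescribed bound. Section 4 removes all secondary stationary points at the cost of one more dimension. Section 5 proves the positive result for scalar statistics and shows that its threshold for polynomial step sizes is sharp. Two technical lemmas are proved in the appendices.

## 2. The algorithm and the compactness condition

Let $\mu$ be a $\sigma$-finite measure and $\Theta$ an open subset of $\mathbb R^p$. The complete likelihood, the incomplete log-likelihood and the posterior density are
$$f(z;\theta)=\exp\{-\psi(\theta)+\langle\tilde S(z),\phi(\theta)\rangle\},\qquad l(\theta)=\log\int f(z;\theta)\mu(dz),\qquad p(z;\theta)=f(z;\theta)e^{-l(\theta)}.$$
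The statistic $\tilde S$ takes its values in $\mathbb R^d$, and we call $d$ the dimension of the model. Put $L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$. We consider the following assumptions.

- **(M)** The function $l$ is finite and $\tilde S$ has a posterior mean $\bar s(\theta)$. An open set $\mathcal S\subset\mathbb R^d$ contains the convex hull of the range of $\tilde S$. There is a continuous map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s;\cdot)$.
- **(REG)** The functions $\psi,\phi$ are $C^2$, and $\bar s,l,\hat\theta$ are $C^1$. The functions $l,\hat\theta$ are $d$ times differentiable, and $\int f\,d\mu$ can be differentiated under the integral sign. The posterior covariance $\Gamma(\theta)$ of $\tilde S$ is finite and continuous.
- **(LEV)** For every real $c$, the set $\{\theta\in\Theta:l(\theta)\ge c\}$ is compact.

Together, (M) and (REG) are the assumptions (M1)–(M5), (SAEM2) and (SAEM4) of DLM. Assumption (LEV) is their condition (20) for the deterministic algorithm. A model satisfying all three will be called *regular*.

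A *schedule* is a deterministic sequence of step sizes $\gamma_k\in(0,1]$ and integers $m_k\ge1$, with $\gamma_1=1$. At iteration $k$, given the past $\mathcal F_{k-1}$, we draw $Z_k(1),\dots,Z_k(m_k)$ independently from $p(\cdot;\theta_{k-1})$ and set
$$X_k=\frac1{m_k}\sum_{j=1}^{m_k}\tilde S(Z_k(j)),\qquad S_k=(1-\gamma_k)S_{k-1}+\gamma_kX_k,\qquad\theta_k=\hat\theta(S_k).\tag{1}$$
Since $\gamma_1=1$, only $\theta_0$ has to be specified. The choice $\gamma_k\equiv1$ gives MCEM. The condition under study is:

- **(A)** With probability one, the closure of $\{S_k\}_{k\ge1}$ is a compact subset of $\mathcal S$.

Theorem 5 of DLM concerns schedules with $m_k=1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. It states that under (M), (REG) and (A), the distance from $\theta_k$ to the stationary points of $l$ tends to zero w.p. 1. Note that (A) fails in a regular model as soon as $l(\theta_k)\to-\infty$ with positive probability.

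## 3. Divergence in dimension two

**Theorem 1.** *Let $\{\varepsilon_k\}$ be a positive sequence, $\{b_k\}$ a real sequence and $0<\delta<1$. There is a regular model with $d=p=2$, $\mathcal S=\mathbb R^2$, $\Theta$ bounded and convex, $\phi(\theta)=\theta$, and $\psi$ real analytic with positive definite Hessian, which has the following property. For every $\theta_0\in\Theta$ and every schedule such that $\gamma_k/m_k\ge\varepsilon_k$ for all $k$,*
$$P\big(l(\theta_k)\le-b_k\ \text{ for all }k\ge1\big)\ge1-\delta.$$
*If $\gamma_k/m_k\ge\varepsilon_k$ holds only for large $k$, then with positive probability $l(\theta_k)\le-b_k$ for all large $k$.*

With $\varepsilon_k=e^{-k}$ and $b_k=k$, a single model violates (A) for all polynomial step sizes and simulation sizes.

The missing datum will be a vertex of a tree. Each vertex $n$ has its own parameter value $\eta_n$, at which the posterior is spread over the very many children of $n$. Whichever child is drawn was individually improbable, and its posterior weight is far larger at its own parameter value. Even after multiplication by $\gamma_k/m_k$, this gain exceeds the loss of likelihood incurred by moving there. The maximization step therefore moves to the child, and the process repeats.

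We may assume that $\varepsilon_k\le1$ is nonincreasing and that $b_k\ge k$ is nondecreasing.

### 3.1. The posterior distributions

Set $M_1=1$ and, for $k\ge1$,
$$\delta_k=\delta\,\varepsilon_{k+1}2^{-k},\qquad M_{k+1}=\frac2{\delta_k}\Big(1+3\sum_{i\le k}M_i\Big),\qquad\Psi_k=2\log(2M_{k+1})+k+2b_k,$$
$$c_k=4(\Psi_k+1)/\varepsilon_k,\qquad N_k=\lceil e^{c_k}\rceil.$$
Then $\Psi_{k+1}\ge\Psi_k+1$ and $\Psi_k\ge2b_k+4$.

Consider the rooted tree in which every vertex of generation $k-1$ has $N_k$ children. Number its vertices $0,1,2,\dots$, generation by generation. Write $|n|$ for the generation of $n$ and $n^-$ for its parent. Write $i\preceq n$ if $i$ is $n$ or an ancestor of $n$.

Starting from $r_0=1$ and $u_0=0$, we proceed by induction on $n\ge1$. Let $k=|n|$ and
$$R_n=2^{n+3}+2\max_{1\le j<n}|x_j|,$$
an empty maximum being zero. Choose $r_n>0$ so small that, with $T_n=c_k/r_n^2$,
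$$r_n\le\frac{r_{n-1}}{8c_k},\qquad M_ke^{-T_nr_{n-1}^2/2}\le2^{-n},\qquad\varepsilon_kT_n\ge n\,(\Psi_k+\log M_k+5R_n^2).\tag{2}$$
Then define
$$u_n=u_{n^-}+r_n,\qquad x_n=T_n\,(u_n,1),\qquad\eta_n=(2u_n,-u_n^2).$$

We have $\sum_{i>n}r_i\le r_n/7$, so $0\le u_n\le1/7$. A difference $u_n-u_j$ is a signed sum of distinct terms $r_i$, dominated by the one of smallest index. Hence
$$i\preceq n\ \text{ and }\ i\not\preceq j\quad\Longrightarrow\quad|u_n-u_j|\ge\tfrac34r_i.\tag{3}$$
Let $C$ be the compact set of limit points of $\{u_n\}$. No $u_n$ belongs to $C$. Indeed, (3) separates $u_n$ from the other vertices outside its subtree, and the descendants of $n$ lie at distance at least $\min\{r_j:j^-=n\}$.

For real $v$, define the affine function $D_v(\theta)=v^2-\langle(v,1),\theta\rangle$. It satisfies
$$D_v(\eta_j)=(v-u_j)^2,\qquad\langle x_n,\theta-\eta_n\rangle=-T_nD_{u_n}(\theta).\tag{4}$$
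The parameter set is
$$\Theta=\{\theta\in\mathbb R^2:\ |\theta|<1,\ \min_{v\in C}D_v(\theta)>0\}.$$
It is open and convex. It contains every $\eta_n$, and the sequence $\eta_n$ leaves each of its compact subsets. Since the distance from $u_n$ to $C$ tends to zero, for each compact $\mathcal K\subset\Theta$ there is $\kappa>0$ such that
$$D_{u_n}\ge\kappa\ \text{ on }\mathcal K\text{ for all large }n.\tag{5}$$

For $n\ge1$ and $k=|n|$, put
$$w_n(\theta)=\frac{M_k}{N_k}\exp\{c_k-T_nD_{u_n}(\theta)\}=\mu_ne^{\langle x_n,\theta\rangle},\qquad K(\theta)=\log\sum_{n\ge1}w_n(\theta),$$
where the second equality defines $\mu_n>0$. Note that $w_n\le M_ke^{-T_nD_{u_n}}$. By (2) and (5), $w_n\le e^{-\kappa n}$ on $\mathcal K$ for large $n$. Thus the log-Laplace transform $K$ is finite, and hence analytic, on $\Theta$.

We take $\mu=\sum\mu_n\delta_{x_n}$ and $\tilde S(z)=z$, and identify the atom $x_n$ with the vertex $n$. Whatever the choice of $\psi$, the posterior probability of $n$ is $w_n(\theta)e^{-K(\theta)}$, and $l=K-\psi$.

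**Lemma 1.** *Let $|n|=k\ge1$. Then $K(\eta_n)\le\log(2M_{k+1})$, and at $\theta=\eta_n$ the children of $n$ have total posterior probability at least $1-\delta_k/2$.*

**Proof of Lemma 1:** By (4), each child $j$ of $n$ has $w_j(\eta_n)=M_{k+1}/N_{k+1}$, so the children have total weight $M_{k+1}$. The other vertices $j\ge1$ are of two kinds.

If $j^-\not\preceq n$, then (3) gives $|u_j-u_n|\ge\frac34r_{j^-}\ge\frac34r_{j-1}$. By (2), $w_j(\eta_n)\le2^{-j}$. These vertices contribute at most $1$.

Otherwise $j$ has a generation $i\le k$, and it has the same parent as the vertex $a\preceq n$ of generation $i$. The number $t=u_n-u_{j^-}$ lies in $[r_a,2r_a]$, and
$$w_j(\eta_n)=\frac{M_i}{N_i}\exp\Big\{c_i\frac t{r_j}\Big(2-\frac t{r_j}\Big)\Big\}.$$
The exponent is at most $c_i$ if $j=a$, and it is negative if $j>a$. If $j<a$, it is at most $4c_ir_a/r_{a-1}\le1/2$. Generation $i$ therefore contributes at most $3M_i$.

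The total weight outside the children is thus at most $1+3\sum_{i\le k}M_i=\delta_kM_{k+1}/2$. Both claims follow. ∎

### 3.2. The maximization step

We use the following result of Azagra (2013, Theorem 5 in the arXiv version). Let $\psi_0$ be a finite convex function with compact sublevel sets on an open convex set, and let $e$ be a positive continuous function on that set. Then there is a real analytic function $\psi$ with positive definite Hessian such that $|\psi-\psi_0|\le e$.

**Lemma 2.** *There are a real analytic function $\psi\ge3$ on $\Theta$, with positive definite Hessian and tending to $+\infty$ at $\partial\Theta$, and closed balls $B_n\subset\Theta$ centered at $\eta_n$, with the following properties. Here $k=|n|\ge1$.*

- **(i)** *$K-\psi\le(1-\psi)/2$ on $\Theta$.*
- **(ii)** *For $\theta\in B_n$, we have $\psi(\theta)\ge2b_k+1$, and the children of $n$ have total posterior probability at least $1-\delta_k$.*
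- **(iii)** *If $\nabla\psi(\theta)=tx_n+v$ with $\varepsilon_k\le t\le2$ and $|v|\le R_n-1$, then $\theta\in B_n$.*

**Proof of Lemma 2:** *Step 1: a slowly growing barrier.* Let $\rho(\theta)$ be the distance to $\partial\Theta$, a concave function on $\Theta$. Put
$$a_i=\min\Big\{1/i,\ \min_{1\le|n|\le i}\rho(\eta_n)\Big\},\qquad\psi_\partial=\sum_{i\ge1}(1-\rho/a_i)_+.$$
The sum is locally finite and convex, and it tends to $+\infty$ at $\partial\Theta$. The terms with $i\ge|n|$ vanish at $\eta_n$, so $\psi_\partial(\eta_n)\le|n|$.

*Step 2: a corner at each $\eta_n$.* Define the convex functions
$$g_n(\theta)=\Psi_k+\max_{\varepsilon_k\le t\le2}t\langle x_n,\theta-\eta_n\rangle+R_n|\theta-\eta_n|.$$
We claim that $g_n(\eta_j)\le\Psi_{|j|}$ for all $j\ge1$. There is equality for $j=n$. For $j\ne n$, let $h=|u_j-u_n|$, so that $|\eta_j-\eta_n|\le3h$. By (4) and the bound $\varepsilon_kT_n\ge5R_n^2$,
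$$g_n(\eta_j)\le\Psi_k-\varepsilon_kT_nh^2+3R_nh\le\Psi_k+1-\tfrac12\varepsilon_kT_nh^2.$$
If $j$ is a descendant of $n$, this is at most $\Psi_k+1\le\Psi_{|j|}$. If not, (3) gives $\frac12\varepsilon_kT_nh^2\ge\frac9{32}\varepsilon_kc_k\ge\Psi_k+1$, so $g_n(\eta_j)\le0$. This proves the claim.

Now set
$$\psi_0=\max\Big\{4,\ 2K+\psi_\partial,\ \sup_ng_n\Big\}.$$
By (2) and (5), on any compact subset of $\Theta$ we have $g_n\le\Psi_k-\kappa\varepsilon_kT_n+2R_n<0$ for large $n$. Hence $\psi_0$ is finite and convex. It tends to $+\infty$ at $\partial\Theta$, because $K\ge\log w_1$ is bounded below. Lemma 1, Step 1 and the claim give $\psi_0(\eta_n)=\Psi_k$. For $s=tx_n+v$ as in (iii), the inequality $\psi_0\ge g_n$ then yields
$$\psi_0(\theta)-\langle s,\theta\rangle\ge\psi_0(\eta_n)-\langle s,\eta_n\rangle+|\theta-\eta_n|.\tag{6}$$

*Step 3: smoothing.* By continuity and Lemma 1, we can choose the radius $\rho_n\le\rho(\eta_n)/2$ of $B_n$ so that, on $B_n$, $\psi_0\ge\Psi_k-1$ and the children of $n$ have probability at least $1-\delta_k$. The family $\{B_n\}$ is locally finite in $\Theta$. So there is a continuous $e:\Theta\to(0,1]$ with $e\le\rho_n/3$ on $B_n$. Let $\psi$ be given by Azagra's theorem.

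Then $\psi\ge3$ and $\psi\ge2K-1$, which gives (i). On $B_n$ we have $\psi\ge\Psi_k-2$, which gives (ii). By (6), the convex function $\psi-\langle s,\cdot\rangle$ is strictly larger on the boundary of $B_n$ than at its center. Its minimizer is therefore in $B_n$, which is (iii). ∎

**Proof of Theorem 1:** Take $\psi$ from Lemma 2. Since $\Theta$ is bounded and $\psi$ tends to infinity at its boundary, $L(s;\cdot)$ has a unique maximizer for each $s\in\mathbb R^2$. The map $\hat\theta=(\nabla\psi)^{-1}$ is analytic. Assumptions (M) and (REG) follow from the usual properties of Laplace transforms, and (LEV) follows from (i).

Let $n_k$ be the largest vertex drawn in the first $k$ iterations. Call iteration $k$ *good* if $n_k$ is drawn at that iteration and $|n_k|\ge k$. The first iteration is always good.

At a good iteration, $S_k$ is a convex combination of $x_1,\dots,x_{n_k}$, in which $x_{n_k}$ has weight at least $\gamma_k/m_k\ge\varepsilon_k\ge\varepsilon_{|n_k|}$. By (iii), $\theta_k\in B_{n_k}$. By (i) and (ii), $l(\theta_k)\le-b_k$.

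Moreover $m_{k+1}\le1/\varepsilon_{k+1}$. By (ii), all the draws at iteration $k+1$ are children of $n_k$, except on an event of conditional probability at most $m_{k+1}\delta_k\le\delta2^{-k}$. Outside that event, iteration $k+1$ is good. Summing over $k$ proves the first assertion.

Suppose now that $\gamma_k/m_k\ge\varepsilon_k$ for $k\ge k_0$ only. Every vertex has positive posterior probability, so iteration $k_0$ is good with positive probability. The same induction applies from there. ∎

**Remark 1.** Since $l<0$, the model can be read as an ordinary censoring problem. A variable takes the value $n\ge1$ with probability $w_n(\theta)e^{-\psi(\theta)}$, and the value $0$ otherwise. One observes only that it is not $0$.

## 4. Divergence with a Gaussian likelihood

The preceding construction gives no control on the stationary points of $l$, and one might suspect that the divergence needs secondary maxima. It does not.

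**Theorem 2.** *Let $\{\varepsilon_k\}$ be a positive sequence, $0<\delta<1$ and $V<\infty$. There are a $C^\infty$ regular model with $\Theta=\mathcal S=\mathbb R^3$ and*
$$l(\theta)=-|\theta|^2/2,$$
*and a nonempty open set $U\subset\Theta$, with the following property. For every schedule such that $\gamma_k/m_k\ge\varepsilon_k$ for all $k$ and $\sum\gamma_k^2/m_k\le V$, the probability that $|\theta_k|\to\infty$ is positive for every $\theta_0$, and at least $1-\delta$ for $\theta_0\in U$.*

We add a coordinate $\xi$ along which the likelihood increases until it becomes concave. The slope in $\xi$ is so small that the algorithm descends the tree without ever reaching the concave region. Concavity of the complete log-likelihood is preserved by adding Poisson variables to the missing data, by means of the following lemma. It is proved in Appendix A.

**Lemma 3.** *Let $\Theta\subset\mathbb R^2$ be bounded, open and convex, and write $\omega=(\theta,\xi)$ for the points of $\Omega=\Theta\times\mathbb R$. Let $G\in C^\infty(\Omega)$ have positive definite Hessian where $|\xi|\le2$, and let $\epsilon>0$. There are $\beta_j>0$ and $v_j\in\mathbb R^3$ such that $\Pi(\omega)=\sum_j\beta_je^{\langle v_j,\omega\rangle}$ is finite on $\Omega$, $G+\Pi$ has positive definite Hessian on $\Omega$, and*
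$$\sum_j\beta_j(1+|v_j|^2)e^{\langle v_j,\omega\rangle}\le\epsilon\qquad\text{when }|\xi|\le1.\tag{7}$$

**Proof of Theorem 2:** In Steps 1–3, the symbols $\Theta,K,\psi,l$ refer to the model of Section 3, built with $b_k=k$ and with $\delta/3$ in place of $\delta$. The new parameter is $\omega=(\theta,\xi)\in\Omega$.

*Step 1: the likelihood.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Define
$$\lambda(\omega)=(1-\chi(\xi))\Big[l(\theta)-e^{-\psi(\theta)-\xi}\Big]+\chi(\xi)\Big[\frac{1-\psi(\theta)}2+4-(\xi-4)^2\Big].$$
For $\xi<4$, both brackets have a positive derivative in $\xi$. For $2\le\xi\le3$, the second exceeds the first by Lemma 2(i). Hence $\partial_\xi\lambda>0$ for $\xi<4$. For $\xi>3$, the Hessian of $\lambda$ is negative definite. The only stationary point of $\lambda$ is therefore the nondegenerate maximum $(\arg\min\psi,\,4)$.

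The sets $\{\lambda\ge c\}$ are compact. Indeed, $\lambda\le(1-\psi)/2+4$ confines $\theta$ to a compact set, on which $\lambda\to-\infty$ uniformly as $|\xi|\to\infty$.

*Step 2: the missing data.* Choose $\sigma\ge4$ with $16(\sigma^2+1)V/\sigma^4\le\delta/3$, and put $G=K+\sigma^2\xi^2/2-\lambda$. For $|\xi|\le2$,
$$G=\psi+q+\sigma^2\xi^2/2,\qquad\text{where }q=e^{-\psi-\xi}\le e^{-1}.$$
There, the Hessian of $G$ is the block diagonal matrix with blocks $(1-q)\nabla^2\psi$ and $\sigma^2$, plus a positive semidefinite matrix. Lemma 3 applies, and we take $\epsilon=\delta/3$.

Under the parameter $\omega$, consider the following independent variables:

- a vertex $J$, with the posterior distribution of Section 3 at $\theta$;
- a normal variable $W$, with mean $\sigma^2\xi$ and variance $\sigma^2$;
- Poisson variables $\nu_j$, with means $\beta_je^{\langle v_j,\omega\rangle}$.

Only finitely many $\nu_j$ are nonzero. The laws of $Z=(x_J,W)+\sum_j\nu_jv_j$ form a natural exponential family on $\mathbb R^3$, generated by a measure $\mu$ with log-Laplace transform $K+\sigma^2\xi^2/2+\Pi$. Define
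$$f(z;\omega)=\exp\{\langle z,\omega\rangle-(G+\Pi)(\omega)\}.$$
The incomplete log-likelihood is $\lambda$. For each $s\in\mathbb R^3$, the function $G+\Pi-\langle s,\cdot\rangle$ is bounded below by $-\lambda$ plus a constant, so it attains its minimum. Its Hessian is positive definite, so the minimizer is unique and smooth in $s$. The model is thus regular.

*Step 3: divergence.* Write $S_k=(s_k,\zeta_k)\in\mathbb R^2\times\mathbb R$ and $\omega_k=(\theta_k,\xi_k)$. First observe that
$$|\zeta_k|\le\sigma^2/2\quad\Longrightarrow\quad|\xi_k|<1\ \text{ and }\ \nabla\psi(\theta_k)=\frac{s_k-\nabla_\theta\Pi(\omega_k)}{1-q(\omega_k)}.\tag{8}$$
Indeed, by (7), $\pm\partial_\xi(G+\Pi)\ge\sigma^2-1$ at $\xi=\pm1$. The minimizer of $G+\Pi-\langle S_k,\cdot\rangle$ over $\Theta\times[-1,1]$ is therefore interior, and by convexity it is $\omega_k$. The identity in (8) is the stationarity condition in $\theta$.

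Assume $|\xi_0|<1/8$. Let $n_k$ be the largest vertex drawn up to iteration $k$. Let $Y_k$ be the average of the sums $\sum_j\nu_jv_j$ drawn at iteration $k$, and let $e_k$ be the third coordinate of $X_k-E[X_k|\mathcal F_{k-1}]$. Denote by $\tau$ the first $k\ge1$ at which one of these events occurs:

- **(a)** $k\ge2$, and some vertex drawn at iteration $k$ is not a child of $n_{k-1}$;
- **(b)** $|Y_k|>2^k$;
- **(c)** $|\sum_{i\le k}\gamma_ie_i|>\sigma^2/4$.

We show by induction that
$$|\xi_k|<1,\qquad|n_k|\ge k,\qquad\theta_k\in B_{n_k}\qquad\text{for }1\le k<\tau.\tag{9}$$
Let $k<\tau$, and suppose (9) holds at the earlier iterations. For $i\ge2$ we have $E[X_i|\mathcal F_{i-1}]-S_{i-1}=\nabla\lambda(\omega_{i-1})$. Hence
$$\zeta_k=\sigma^2\xi_0+\partial_\xi\Pi(\omega_0)+\sum_{i=1}^{k-1}\gamma_{i+1}q(\omega_i)+\sum_{i=1}^k\gamma_ie_i.$$
Lemma 2(ii) gives $q(\omega_i)\le e^{-2i}$ for $1\le i<k$. So $|\zeta_k|\le\sigma^2/8+2+\sigma^2/4\le\sigma^2/2$, and (8) applies.

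Since (a) has not occurred, $n_k$ is drawn at iteration $k$ and $n_k\ge|n_k|\ge k$. Since (b) has not occurred, (8) shows that $\nabla\psi(\theta_k)=tx_{n_k}+v$, with $\varepsilon_k\le t\le2$ and
$$|v|\le2\Big(\max_{j<n_k}|x_j|+2^k+1\Big)\le R_{n_k}-1.$$
Lemma 2(iii) completes the induction.

Each of (a), (b), (c) occurs at time $\tau$ with probability at most $\delta/3$. For (a), this is the computation in the proof of Theorem 1. For (b), it is Markov's inequality, since $E[|Y_k|\,|\mathcal F_{k-1}]\le\delta/3$ on $\{\tau\ge k\}$ by (7). For (c), it is Doob's inequality for the stopped martingale, since $E[e_k^2|\mathcal F_{k-1}]\le(\sigma^2+1)/m_k$ on $\{\tau\ge k\}$. Thus, with probability at least $1-\delta$, $\tau=\infty$ and $\lambda(\omega_k)\le l(\theta_k)\le-k$ for all $k\ge1$.

For an arbitrary $\omega_0$, there is a positive probability that $Y_1=0$ and $|\zeta_1|\le\sigma^2/8$. On that event the same argument applies, with the sum in (c) started at $i=2$.

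*Step 4: change of parameter.* The function $\lambda$ has compact level sets and a single stationary point, which is a nondegenerate maximum. So there is a smooth diffeomorphism $\phi:\mathbb R^3\to\Omega$ with $\lambda(\phi(y))=\max\lambda-|y|^2/2$. To obtain it, take a Morse chart at the maximum. Extend the chart along a vector field that is radial near the maximum and along which $\sqrt{2(\max\lambda-\lambda)}$ has derivative one (see Milnor (1963), §§2–3).

We take $y$ as the parameter, multiply $\mu$ by $e^{-\max\lambda}$, and set $U=\phi^{-1}\{|\xi|<1/8\}$. These changes affect neither regularity nor the sequence $S_k$. ∎

**Remark 2.** In this model EM converges to $0$ from every initial value. Moreover, $\hat\theta$ is a diffeomorphism of $\mathbb R^3$. The function $s\mapsto|\hat\theta(s)|^2/2$ has compact level sets and decreases strictly along the mean field away from its minimum. The Lyapunov condition (STAB1) of DLM is therefore satisfied. What fails is their recurrence condition (STAB3), which is the property that truncation supplies.

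## 5. Stability in dimension one

For a scalar statistic, the likelihood can fall only a little below its initial value, whatever the model. No smoothness or variance bound is needed for this.

**Theorem 3.** *Assume (M) with $d=1$. Suppose that $V=\sum\gamma_k^2/m_k<\infty$, and let $\bar\gamma=\sup_k\gamma_k/m_k$. Then, for every $\theta_0$ and $x>0$,*
$$P\Big(\inf_kl(\theta_k)<l(\theta_0)-22V-x\Big)\le e^{-x/(2\bar\gamma)}.\tag{10}$$
*If in addition the model is regular and $\sum\gamma_k=\infty$, then (A) holds.*

The Lyapunov function is the free energy of Neal and Hinton (1998), written in terms of the sufficient statistic. Kunstner et al. (2021) use the same convex duality for deterministic EM. The noise is controlled by the following inequality, proved in Appendix B. It is related to the question of Le Priol et al. (2021) on expected divergences of averaged statistics, which concerns the opposite order of the arguments of the divergence.

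**Lemma 4.** *Let $X$ be an integrable real random variable, with Cramér transform $I(s)=\sup_t\{ts-\log Ee^{tX}\}$. If $I(s)<\infty$ and $0<\gamma\le1$, then*
$$E\exp\Big\{\frac{I((1-\gamma)s+\gamma X)-(1-\gamma)I(s)}{2\gamma}\Big\}\le e^{11\gamma}.$$

**Proof of Theorem 3:** Let $K^*$ be the convex conjugate of $t\mapsto\log\int e^{t\tilde S}d\mu$, and let $I_\theta\ge0$ be the Cramér transform of $\tilde S$ under $p(\cdot;\theta)$. Then
$$I_\theta(s)-l(\theta)=K^*(s)-L(s;\theta),$$
so $\hat\theta(s)$ minimizes the left side over $\theta$. Set $S_0=\bar s(\theta_0)$ and $F_k=I_{\theta_k}(S_k)-l(\theta_k)$. Then $F_0=-l(\theta_0)$, $F_k\ge-l(\theta_k)$, and
$$F_k\le I_{\theta_{k-1}}(S_k)-l(\theta_{k-1})\le F_{k-1}+\Delta_k,$$
where $\Delta_k=I_{\theta_{k-1}}(S_k)-(1-\gamma_k)I_{\theta_{k-1}}(S_{k-1})$.

The conditional Cramér transform of $X_k$ is $m_kI_{\theta_{k-1}}$. By Lemma 4 and induction, $F_k$ is finite w.p. 1 and
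$$E\big[e^{m_k\Delta_k/(2\gamma_k)}\big|\mathcal F_{k-1}\big]\le e^{11\gamma_k}.$$
Let $a=1/(2\bar\gamma)\le m_k/(2\gamma_k)$. Jensen's inequality gives $E[e^{a\Delta_k}|\mathcal F_{k-1}]\le e^{22a\gamma_k^2/m_k}$. Hence $\exp\{a(F_k-F_0-22\sum_{i\le k}\gamma_i^2/m_i)\}$ is a positive supermartingale started at $1$. Its maximal inequality gives (10).

In a regular model, (10) and (LEV) imply that $\{\theta_k\}$ stays in a random compact set, on which $\Gamma$ is bounded. With $e_k=X_k-\bar s(\theta_{k-1})$, the martingale $\sum\gamma_ke_k$ therefore converges w.p. 1. Let $\rho_k=\sum_{i>k}\gamma_ie_i$, which tends to zero. Then
$$S_k+\rho_k=(1-\gamma_k)(S_{k-1}+\rho_{k-1})+\gamma_k\big(\bar s(\theta_{k-1})+\rho_{k-1}\big).$$
Since $\sum\gamma_k=\infty$, the distance from $S_k$ to the closed convex hull of $\{\bar s(\theta_i)\}_{i\ge0}$ tends to zero. That hull is a compact interval contained in the convex hull of the range of $\tilde S$, and hence in the open set $\mathcal S$. Condition (A) follows. ∎

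The summability assumption cannot simply be removed.

**Proposition 1.** *There is a regular model with $d=p=1$ such that $l(\theta_k)\to-\infty$ with positive probability, for every $\theta_0$ and every schedule with $m_k=1$ and $\gamma_k\ge k^{-1/2}$ for all $k$.*

**Proof of Proposition 1:** Let $c=10^{-3}$, $\Theta=\mathcal S=(0,\infty)$, $\phi(\theta)=-\theta$ and $\Phi(\theta)=c\log\log(1+\theta)$. In this proof $\Gamma$ denotes Euler's function. Let the image of $\mu$ under $\tilde S$ be the mixture of the gamma laws of shape $u$ and rate $1$, with weight $u^{c-1}du/\Gamma(c)$. Its Laplace transform is $e^{-\Phi}$.

Take $\psi=1/\theta-\Phi/2$. Then $\psi''>0$, $l=-\Phi/2-1/\theta$, and $\hat\theta(s)$ is the unique solution of
$$s=\Phi'(\theta)/2+\theta^{-2}.$$
The model is regular. Under the posterior, $\tilde S$ is gamma with rate $1+\theta$ and a random shape of mean $a=c/\log(1+\theta)$. Also $\Phi'(\theta)=a/(1+\theta)$. Since $\Gamma(u+\frac12)/\Gamma(u)\le u\sqrt\pi$, at $\theta=\hat\theta(s)$ we get
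$$E_\theta\sqrt{\tilde S}\le a\sqrt{\pi/(1+\theta)}\le\sqrt{2\pi as}.$$

Let $t_k=\gamma_1+\dots+\gamma_k\ge\sqrt k$ and $W_k=e^{t_k/4}\sqrt{S_k}$. If $W_k\le1$, then $\theta_k\ge S_k^{-1/2}\ge e^{t_k/4}$, so $a\le4c/\sqrt k\le6c\gamma_{k+1}$. By subadditivity of the square root,
$$E\big[\sqrt{S_{k+1}}\,\big|\mathcal F_k\big]\le\sqrt{S_k}\Big(1-\frac{\gamma_{k+1}}2+\gamma_{k+1}\sqrt{12\pi c}\Big)\le\sqrt{S_k}\,e^{-\gamma_{k+1}/4}.$$
Thus $W_k$, stopped when it first exceeds $1$, is a supermartingale. The event $W_1\le1/2$ has positive probability. Given that event, $W_k\le1$ for all $k$ with probability at least $1/2$, and then $\theta_k\to\infty$. ∎

**Corollary 1.** *Let $\gamma_k=k^{-\alpha}$ with $0<\alpha\le1$, and $m_k=1$. Condition (A) holds for every regular model of dimension $d$ and every $\theta_0$ if and only if $d=1$ and $\alpha>1/2$.*

**Proof of Corollary 1:** Apply Theorem 3 and Proposition 1 for $d=1$, and Theorem 1 for $d=2$. For $d>2$, append zero coordinates to $\tilde S$ and $\phi$. ∎

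## 6. Extensions and discussion

### 6.1. The order of the quantifiers

The model of Theorem 1 has to depend on $\{\varepsilon_k\}$, because no regular model defeats every schedule. To see this, fix a regular model and $\theta_0$, take $\gamma_k\equiv1$, and choose $m_k$ recursively. Once $m_1,\dots,m_{k-1}$ are fixed, $\theta_{k-1}$ lies in some compact set with probability at least $1-2^{-k}$. Monotonicity of EM, uniform continuity and Chebyshev's inequality then provide $m_k$ such that
$$P\big(l(\theta_k)<l(\theta_{k-1})-2^{-k}\big)\le2^{1-k}.$$
By the Borel–Cantelli lemma, $\inf_kl(\theta_k)>-\infty$ w.p. 1. Stable schedules thus always exist, but for $d\ge2$ none can be specified in advance for all regular models.

### 6.2. Additional structure

Suppose that the $d$ coordinates of $\tilde S$ are independent under every posterior. The Cramér transform is then additive, and the proof of Theorem 3 gives (10) with $22dV$ in place of $22V$. Without independence, Theorem 1 shows that Lemma 4 fails in $\mathbb R^2$, whatever constant replaces $11$.

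Our examples use widely separated scales, and they do not show that truncation is needed in any standard model. They show that a stability proof must use more than (M), (REG), (LEV) and the shape of $l$. We do not know whether Theorem 2 holds with $d=2$.

## Appendix A. Convexification by exponentials

**Proof of Lemma 3:** Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be compact convex subsets of $\Omega$ whose interiors cover $\Omega$, and let $\mathcal K_0=\emptyset$. Let $H_i$ be the convex hull of $\mathcal K_i$ and $\mathrm{clos}(\Theta)\times[-1,1]$. It is compact.

A point of $H_i$ with $|\xi|\ge2$ is a convex combination of a point of $\mathrm{clos}(\Omega)$ and a point of $\mathcal K_i$, with positive weight on the latter. So $H_i\cap\{|\xi|\ge2\}$ is a compact subset of $\Omega$.

The compact sets $E_n=(\mathcal K_n\setminus\mathrm{int}\,\mathcal K_{n-1})\cap\{|\xi|\ge2\}$ cover $\Omega\cap\{|\xi|\ge2\}$ and do not meet $H_0$. Let $i(n)$ be the largest $i\le n$ such that $H_i\cap E_n=\emptyset$. By the preceding observation, $i(n)\to\infty$.

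Fix $n$ and $\omega'\in E_n$. Strict separation is an open condition on the separating vector. Hence there are $a>0$ and three linearly independent vectors $v$ such that $\langle v,\omega-\omega'\rangle\le-2a$ on $H_{i(n)}$. Consider the sum, over these three vectors, of
$$\exp\{t(\langle v,\omega-\omega'\rangle+a)\}.$$
As $t\to\infty$, its contribution to the left side of (7) tends to zero uniformly on $H_{i(n)}$. On a neighborhood of $\omega'$ that does not depend on $t$, its Hessian is at least $t^2\sum vv^{\mathsf T}$.

Cover $E_n$ by finitely many such neighborhoods and take $t$ large. We obtain a finite sum of exponentials $\Pi_n$ such that $G+\Pi_n$ has positive definite Hessian on $E_n$, and whose contribution to (7) is at most $\epsilon2^{-n}$ on $H_{i(n)}\supset H_0$.

The sum $\Pi=\sum_n\Pi_n$ satisfies (7), and it is finite on $\Omega$ because $i(n)\to\infty$. As a Laplace transform, it is smooth and can be differentiated term by term. Each term is convex, so $G+\Pi$ has positive definite Hessian everywhere. ∎

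## Appendix B. An inequality for Cramér transforms

A change of measure reduces Lemma 4 to the following bound. The expectation in it is a penalized form of the maximized likelihood integral of Shtarkov (1987).

**Lemma 5.** *Let $Y$ be a real random variable such that $\Lambda(t)=\log Ee^{tY}\in[0,\infty]$ for all real $t$. For $0<\gamma\le1/2$, let $H(y)=\sup_t\{ty-\Lambda(t)/\gamma\}$. Then $Ee^{H(Y)}\le1+21\gamma$.*

**Proof of Lemma 5:** We have $H(0)=0$. By symmetry it suffices to prove that $E[e^{H(Y)}-1;\,Y>0]\le10.5\gamma$. For $y>0$ the supremum may be restricted to $t\ge0$. We may assume that $P(Y>0)>0$ and that $\Lambda$ is finite at some $t>0$, since otherwise there is nothing to prove.

As $t\downarrow0$, the variables $(e^{tY}-1)/t$ have nonnegative mean and decrease to $Y$. So $EY\ge0$. With $q(u)=e^u-1-u\ge0$, this gives
$$E\,q(tY)\le e^{\Lambda(t)}-1,\qquad t\ge0.\tag{11}$$
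For $j\ge1$, let $t_j=\sup\{t\ge0:\Lambda(t)\le j\gamma\}$. It is finite, and $\Lambda(t_j)\le j\gamma$ by Fatou's lemma. Let $v=E[Y^2;Y>0]\in(0,\infty)$, and fix $y>0$.

For $0\le t\le t_1$ we have $\Lambda(t)\le1/2$, so (11) gives $t^2v/2\le2\Lambda(t)$. The supremum $H_1(y)$ over this range therefore satisfies $0\le H_1(y)\le\min(\gamma y^2/v,\ t_1y)$. Hence
$$e^{H_1(y)}-1=H_1(y)+q(H_1(y))\le\gamma y^2/v+q(t_1y).$$
For $t_{j-1}<t\le t_j$ with $j\ge2$, we have $\Lambda(t)>(j-1)\gamma$. Using $e^u-e\le2q(u)$, we get
$$e^{ty-\Lambda(t)/\gamma}-1\le e^{1-j}(e^{t_jy}-e)\le2e^{1-j}q(t_jy).$$

These ranges contain every $t\ge0$ at which $\Lambda$ is finite. Add the bounds, and use (11) together with the convexity inequality $e^{j\gamma}-1\le2\gamma(e^{j/2}-1)$. This gives
$$E[e^{H(Y)}-1;\,Y>0]\le\gamma+2\gamma(e^{1/2}-1)+4\gamma\sum_{j\ge2}e^{1-j}(e^{j/2}-1).$$
The series equals $(1-e^{-1/2})^{-1}-(e-1)^{-1}<2$, so the right side is at most $10.3\gamma$. ∎

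**Proof of Lemma 4:** Let $\Delta=I((1-\gamma)s+\gamma X)-(1-\gamma)I(s)$. We may assume that $X$ is not constant.

If $\gamma>1/2$, we use $\Delta\le\gamma I(X)$, which holds by convexity. Chernoff's bound on each side of the mean gives $P(I(X)>x)\le2e^{-x}$. Hence $Ee^{I(X)/2}\le3\le e^{11\gamma}$.

Let $\gamma\le1/2$, and suppose first that $s$ is interior to the convex hull of the support of $X$. With $K(t)=\log Ee^{tX}$, the supremum defining $I(s)$ is attained at some $t_0$. Let $Q$ be the probability with density $e^{t_0X-K(t_0)}$. Under $Q$, the variable $Y=X-s$ has log-Laplace transform
$$\Lambda(t)=K(t_0+t)-K(t_0)-ts,$$
which is nonnegative by the choice of $t_0$. With $H$ as in Lemma 5, we have $I(s+\gamma Y)=I(s)+\gamma t_0Y+\gamma H(Y)$. Therefore
$$\Delta/\gamma=t_0X-K(t_0)+H(Y),\qquad Ee^{\Delta/\gamma}=E_Qe^{H(Y)}\le1+21\gamma.$$
The Cauchy–Schwarz inequality gives the result.

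Finally, since $I(s)<\infty$, the only other possibility is that $s$ is an endpoint of the support. Apply the result to $s_n=s+(EX-s)/n$, for which $I(s_n)\le I(s)$. Lower semicontinuity of $I$ and Fatou's lemma conclude the proof. ∎
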